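# How the Stability of mSAM Depends on the Number of Micro-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-batch sharpness-aware minimization (mSAM) splits each mini-batch into $m$ shards and averages their SAM updates. Its preference for flat minima has been explained by arguing that splitting makes minima less stable. We ask which functions of $m$ can occur as the largest learning rate $\eta^*(m)$ at which a minimum is linearly stable in mean square, and we determine them. With $t=m-1$, the threshold is always a minimum of functions $(\alpha+\beta t)/t^k$, where $\alpha,\beta\ge0$ and $k\in\{0,1,2\}$. This holds for arbitrary positive semi-definite Hessians and any distribution of mini-batches. Conversely, every positive function of this form is a limit of thresholds of linear regression problems. In particular, the values of $m$ at which a minimum is stable always form an interval, and every interval occurs. For uniformly sampled mini-batches, we show that $1/\eta^*$ is convex in $m$ up to a factor $1+O(1/m)$, and we classify the thresholds to that accuracy. As in the earlier stability analysis of mSAM, the ascent step is unnormalized.

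## 1 Introduction

An over-parameterized network can fit its training data in many ways, and the optimizer decides which solution is returned. Sharpness-aware minimization (SAM) [1] influences this choice by evaluating the gradient after a short ascent step. Its variant mSAM takes a separate ascent step on each of $m$ shards of the mini-batch and averages the resulting gradients.

Behdin et al. [2] proposed treating $m$ as a hyper-parameter and studied it through linear stability. They showed that splitting adds a positive semi-definite (PSD) term to the linearized update. Using a relaxed stability criterion and an alignment assumption, they concluded that mSAM is less stable than SAM and therefore selects flatter minima. Their theorem compares one value of $m$ with $m=1$. Their experiments sweep over many values, and accuracy improves only up to a point.

This suggests a question about the whole sweep. *If the minimum, the batch size and the radius are fixed, how can stability vary with $m$?* For example, can a minimum be stable with 8 shards, unstable with 16, and stable again with 32?

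Three effects compete. More shards increase the mean curvature of the update, which damps slow directions. They also amplify examples with large Hessians. Finally, the random split adds noise of its own, which vanishes for one shard and for singleton shards and peaks in between. The last effect could plausibly create an unstable window at intermediate $m$. We prove that it never does, and we describe everything that can happen instead.

**Related Work:** Wu, Ma and E [3] introduced linear stability as a selection principle for SGD, and Ma and Ying [4] characterized the stability of moments. Mulayoff and Michaeli [5] found the exact mean-square threshold of SGD and proved that it is monotone in the batch size. Our starting point, Lemma 3.1, is their formula in variational form. For SGD, changing the batch size leaves the mean update unchanged, whereas changing $m$ alters both its mean and its variance.

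Stability conditions and sharpness bounds for SAM appear in [6, 7, 8, 9]. They concern $m=1$. The role of the shard size has been examined through diagonal linear networks and experiments [10], through the limiting dynamics at batch size one and at full batch [11], and through stochastic differential equations whose variance penalty grows as shards shrink [12]. These works do not determine the stability threshold as a function of $m$.

The closest work is [2], from which we take the model and the decomposition (3). Two classical ideas enter our key lemma: the permutation moments of a between-group sum of squares [13], and the Bhatia–Davis bound on a variance [14].

**Our Contributions:**

- We prove that the exact threshold is a minimum of three types of elementary functions of $m$ (Theorem 3.1). The stable values of $m$ therefore form an interval, without any alignment or commutativity assumption.
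- We prove that this description is complete up to closure, already for linear regression (Theorem 3.2).
- For uniform sampling, we identify a smaller class that describes the thresholds up to a factor $1+O(1/m)$, uniformly in the data and the dimension (Theorem 4.1).
- We show that the interval property fails for high moments, and we treat unequal shards and per-shard radii (Section 5).

## 2 Algorithm

Let $\ell_1,\dots,\ell_n$ be twice continuously differentiable losses on $\mathbb R^d$, and let $\mathcal L_T$ be their average over a collection $T$ of examples. Fix a batch size $B\ge2$ and a radius $\rho>0$.

A *sampler* is any probability distribution on lists of $B$ examples. We name two of them:

- The *uniform sampler* draws a uniformly random $B$-element subset.
- A *fixed-batch sampler* divides the data into mini-batches once and draws one of these uniformly.

Throughout, $m$ ranges over the divisors of $B$, and
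$$b=\frac Bm,\qquad t=m-1,\qquad \tau=\frac{m-1}{B-1}.$$
Independently at each step, mSAM draws a mini-batch $\mathcal S$ and splits it uniformly at random into shards $\mathcal S_1,\dots,\mathcal S_m$ of size $b$. It then sets
$$w^+=w-\frac\eta m\sum_{j=1}^m\nabla\mathcal L_{\mathcal S_j}\big(w+\rho\nabla\mathcal L_{\mathcal S_j}(w)\big).\tag{1}$$
The case $m=1$ is SAM. Following [2, 6], we do not normalize the ascent step.

## 3 The Stability Threshold of mSAM

The results of this section are proved in Appendix A.

### 3.1 Exact Linear Stability

Let $w^*=0$ minimize every $\ell_i$. Write $H_i\succeq0$ for the Hessian of $\ell_i$ at $w^*$, and $H_T$ for the average of the $H_i$ over $T$. The linearization of (1) is
$$w^+=(I-\eta J_m)w,\qquad J_m=\frac1m\sum_{j=1}^m\big(H_{\mathcal S_j}+\rho H_{\mathcal S_j}^2\big).\tag{2}$$
For linear regression, where $\ell_i(w)=\frac12(x_i^\top w)^2$, the updates (1) and (2) coincide.

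Vectors in the kernel of $\mathbb E H_{\mathcal S}$ never move. We discard these directions and assume $\mathbb EH_{\mathcal S}\succ0$. The minimum is *stable* if $\mathbb E\|w\|^2$ remains bounded under (2) for every starting point.

We write $\lambda_1$ for the largest eigenvalue. For $X\succeq0$, define
$$\langle A,C\rangle_X=\operatorname{tr}(A^\top XCX),\qquad \|A\|_X^2=\langle A,A\rangle_X .$$
This is the Frobenius inner product of $X^{1/2}AX^{1/2}$ and $X^{1/2}CX^{1/2}$, so it is nonnegative when $A$ and $C$ are PSD.

**Lemma 3.1** (after [4, 5]). *Let $J$ be a bounded random PSD matrix with $\mathbb EJ\succ0$, and put*
$$\Lambda(J)=\max_{X\succeq0,\;X\ne0}\frac{\mathbb E\|J\|_X^2}{\operatorname{tr}(\mathbb E[J]X^2)}.$$
*The recursion $w^+=(I-\eta J)w$, driven by independent copies of $J$, is stable if and only if $\eta\le2/\Lambda(J)$. Moreover, $\Lambda(J)\ge\lambda_1(\mathbb EJ)$.*

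Our object of study is the threshold $\eta^*(m)=2/\Lambda(J_m)$.

### 3.2 Application to a Random Split

For a given mini-batch, put
$$Z_i=H_i-H_{\mathcal S},\qquad V=\frac1B\sum_{i\in\mathcal S}Z_i^2,\qquad \Omega_m=\frac1m\sum_{j=1}^m Z_{\mathcal S_j}^2 ,$$
where $Z_{\mathcal S_j}$ is the average of the $Z_i$ over the shard. Thus $V$ is the total variance of the Hessians in the batch, and $\Omega_m$ is the variance between shards. As observed in [2],
$$J_m=J_1+\rho\,\Omega_m.\tag{3}$$

**Lemma 3.2.** *Fix the mini-batch and $X\succeq0$. There is a number $W$, independent of $m$, such that*
$$\mathbb E[\Omega_m\mid\mathcal S]=\tau V,\qquad \mathbb E\big[\|\Omega_m-\tau V\|_X^2\mid\mathcal S\big]=\tau(1-\tau)W,\qquad 0\le W\le\|V\|_X^2 .$$

The numerator in Lemma 3.1 is therefore
$$\begin{aligned}N_X(t)&=\mathbb E\|J_1+\rho\tau V\|_X^2+\rho^2\tau(1-\tau)\,\mathbb EW\\&=\mathbb E\|J_1\|_X^2+\tau\,\mathbb E\big[2\rho\langle J_1,V\rangle_X+\rho^2W\big]+\tau^2\rho^2\,\mathbb E\big[\|V\|_X^2-W\big],\end{aligned}\tag{4}$$
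and the denominator is
$$D_X(t)=\operatorname{tr}(\mathbb E[J_1]X^2)+\rho\tau\operatorname{tr}(\mathbb E[V]X^2).\tag{5}$$
The splitting noise $\tau(1-\tau)W$ is concave in $m$. The bound $W\le\|V\|_X^2$ says that this concavity never outweighs the convexity of the squared mean. Both (4) and (5) are thus polynomials in $t$ with nonnegative coefficients.

### 3.3 The Possible Thresholds

Call a positive, finite function on the divisors of $B$ *admissible* if it is the minimum of finitely many functions of the forms
$$\alpha+\beta t,\qquad \frac{\alpha+\beta t}{t},\qquad \frac{\alpha+\beta t}{t^2}\qquad(\alpha,\beta\ge0).\tag{6}$$
The last two forms are read as $+\infty$ at $t=0$.

**Theorem 3.1.** *For all PSD Hessians, every sampler, and all $B$ and $\rho$, the threshold $\eta^*$ is admissible.*

**Theorem 3.2.** *Fix $B$, $\rho$, an admissible function $h$ and $\varepsilon>0$. There is a linear regression problem with a fixed-batch sampler such that $|\eta^*(m)/h(m)-1|\le\varepsilon$ for every $m$.*

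Any further restriction valid for all thresholds, if it is preserved under limits, must therefore follow from (6).

### 3.4 Implications for the Selected Minima

Call a function $g$ *unimodal* if $g(m')\ge\min\{g(m),g(m'')\}$ whenever $m<m'<m''$.

**Corollary 3.1.** *The following hold for every problem and sampler.*

*(a) The threshold $\eta^*$ is unimodal. If a minimum is stable with $m$ shards and with $m''$ shards at a given learning rate, it is stable with every number of shards in between.*

*(b) The product $(m-1)\eta^*(m)$ is unimodal on $m\ge2$.*

*(c) For $2\le m<m'$,*
$$\Big(\frac{m-1}{m'-1}\Big)^2\le\frac{\eta^*(m')}{\eta^*(m)}\le\frac{m'-1}{m-1},$$
*and neither bound can be improved.*

The threshold thus passes through at most three phases, in a fixed order. It first rises at most linearly in $t$. It then falls no faster than $1/t$. Finally, it falls at a rate between $1/t$ and $1/t^2$. Any of the phases may be absent.

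Now fix $\eta$, and let $\mathcal M_m$ be the set of interpolating minima that are stable with $m$ shards. Part (a) shows that the sets $\mathcal M_1\cap\mathcal M_m$ decrease with $m$. Among the minima that SAM can retain, each has a single critical number of shards beyond which it is rejected. The supremum of any sharpness measure over $\mathcal M_1\cap\mathcal M_m$ is consequently nonincreasing in $m$. This form of the flatness ordering in [2] needs no alignment assumption and compares all values of $m$. Corollary 4.1 shows that the sets $\mathcal M_m$ themselves need not be nested.

## 4 Uniformly Sampled Mini-Batches

Under uniform sampling, the noise from splitting is small compared with the other terms. This changes the middle form in (6). Call a function $\varphi$ on $[0,\infty)$ *regular* if it is the minimum of finitely many functions of the forms
$$\alpha+\beta t,\qquad \frac1{\alpha+\beta t},\qquad \frac{\alpha+\beta t}{t^2}\qquad(\alpha,\beta\ge0,\ \alpha+\beta>0).\tag{7}$$
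Each of these has a convex reciprocal, so $1/\varphi$ is convex. The proofs for this section are in Appendix B.

**Theorem 4.1.** *Let the sampler be uniform.*

*(a) For all PSD Hessians and all $n\ge B$ and $\rho$, there is a regular $\varphi$ with $\eta^*(1)=\varphi(0)$ and*
$$\frac{\varphi(m-1)}{1+4/(m-1)}\le\eta^*(m)\le\varphi(m-1)\qquad(m\ge2).$$

*(b) Fix $B$, $\varepsilon>0$ and a regular $\varphi$ defined by $q$ functions from (7). For every sufficiently small $\rho$, there is a linear regression problem in dimension $q+1$ such that $|\eta^*(m)/\varphi(m)-1|\le\varepsilon$ for every $m$.*

Every regular function satisfies $(1-1/m)^2\le\varphi(m)/\varphi(m-1)\le(1-1/m)^{-1}$ for $m\ge2$. The two parts therefore match up to a factor $1+O(1/m)$ with an absolute constant. Replacing $(H_i,\rho)$ by $(sH_i,\rho/s)$ divides $\eta^*$ by $s$. Part (b) thus also holds for any prescribed $\rho$, with $\varphi$ replaced by a suitable multiple.

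**Corollary 4.1.** *Let the sampler be uniform.*

*(a) For any divisors $m_1\le m_2$ of $B$, there are a linear regression problem in $\mathbb R^3$, a radius and a learning rate for which mSAM is stable exactly when $m_1\le m\le m_2$.*

*(b) Suppose that $m<m'$, $m'\ge3$ and $\eta^*(m')\le\eta^*(m)/6$. Then $\eta^*(m'')\le6(m'/m'')\,\eta^*(m')$ for all $m''>m'$.*

Once splitting has cost a constant factor in learning rate, further splitting therefore costs at least in proportion to $m$. This is special to the sampler. With fixed batches, Theorem 3.2 allows the threshold $\min\{R,\,1+R/t\}$ for any large $R$. It drops by a large factor and then levels off.

## 5 A Closer Look at the Split

**An exactly solvable example.** Let $d=1$ and $\rho=1$, and let $n=B\ge4$ be even. Give half of the examples Hessian $2$ and the other half Hessian $0$. Then $J_1=2$ and $V=1$, and Appendix B shows that
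$$\Lambda(J_m)=2+\tau+\frac{2(B-2)}{B(B-3)}\cdot\frac{\tau(1-\tau)}{2+\tau}.\tag{8}$$
A convex function lying below (8) at $m=1$ and $m=B$ is at most $2+\tau$. At $m=B/2$, it misses (8) by a relative amount of order at least $1/m$. The order of the error in Theorem 4.1(a) is therefore optimal. In particular, $1/\eta^*$ need not be convex.

**Higher moments.** Table 1 gives the case $B=6$.

| $m$ | Distribution of $J_m$ | $\Lambda(J_m)$ |
|---|---|---|
| 1 | $2$ | $2$ |
| 2 | $3$ with probability $1/10$, otherwise $19/9$ | $221/99$ |
| 3 | $8/3$ with probability $3/5$, otherwise $2$ | $22/9$ |
| 6 | $3$ | $3$ |

*Table 1: Exact values for the Hessians $(2,2,2,0,0,0)$ and $\rho=1$.*

Take $\eta=0.7$. Every step contracts when $m=1$ or $m=3$. When $m=2$, we have $\mathbb E|1-\eta J_2|^p\ge1.1^p/10>1$ for all $p\ge25$. For these moments the stable set is $\{1,3\}$, so Corollary 3.1(a) does not extend to all moments.

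**Unequal shards and radii.** Behdin et al. [2] note that shards need not have equal sizes. They also set aside per-shard radii because these introduce many hyper-parameters. For stability, both variants can be controlled.

**Proposition 5.1.** *The following hold for every sampler.*

*(a) Split the batch uniformly at random into shards of arbitrary sizes $b_1,\dots,b_m$, and give shard $j$ the weight $b_j/B$ in (1). The threshold is at least $\min\{\eta^*(1),\eta^*(B)\}$.*

*(b) Assign radii $\rho_1,\dots,\rho_m\ge0$ to equal shards in random order. The threshold depends on the radii only through their mean and variance, and it is nonincreasing in the variance.*

## 6 Discussion

The mean-square threshold of mSAM can rise or fall as shards are added, but it cannot recover once it has started to fall. The forms in (6) describe all of its possible shapes. The underlying reason is that the variance between shards never exceeds the total variance in the batch.

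The classification is exact up to closure when all samplers are allowed. For the uniform sampler it holds only up to $1+O(1/m)$, and an exact description at small $m$ remains open. Our constructions use rare examples and widely separated curvatures, so they do not indicate which shapes are typical for neural networks. The results concern the linearized, unnormalized update without momentum. Whether the unimodality of $\eta^*$ is related to the accuracy curves in [2] is an empirical question that we have not tested.

## A Proofs of the results in Section 3

**Proof of Lemma 3.1.** The matrix $\mathbb E\,ww^\top$ evolves under
$$\mathcal T(X)=\mathbb E\,(I-\eta J)X(I-\eta J).$$
This map is self-adjoint on symmetric matrices with the Frobenius inner product, and it preserves the PSD cone. The matrices $ww^\top$ span the symmetric matrices. Stability is therefore equivalent to boundedness of the powers of $\mathcal T$, that is, to $\|\mathcal T\|\le1$.

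Write a symmetric $X$ as the difference $X_+-X_-$ of its positive and negative parts, and let $|X|=X_++X_-$. All four inner products $\langle X_\pm,\mathcal TX_\pm\rangle$ are nonnegative. Hence $|\langle X,\mathcal TX\rangle|\le\langle|X|,\mathcal T|X|\rangle$, while $X$ and $|X|$ have the same Frobenius norm. So $\|\mathcal T\|\le1$ if and only if
$$\langle X,\mathcal TX\rangle-\|X\|_F^2=-2\eta\operatorname{tr}(\mathbb E[J]X^2)+\eta^2\,\mathbb E\|J\|_X^2$$
is nonpositive for all $X\succeq0$. This is the first claim. For the second, take $X=uu^\top$ with $u$ a top eigenvector of $\mathbb EJ$, and apply Jensen's inequality. ∎

**Proof of Lemma 3.2.** All expectations here are over the split. We have $\Omega_1=0$ and $\Omega_B=V$, so $W=0$ works when $B$ is prime. Assume that $B$ is composite, and label the positions in the batch by $1,\dots,B$.

Two distinct positions share a shard with probability $p=(b-1)/(B-1)$. For an unordered pair $e=\{i,l\}$, put
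$$G_e=\mathbf 1\{i\text{ and }l\text{ share a shard}\}-p,\qquad \Phi_e=Z_iZ_l+Z_lZ_i.$$
Each position has exactly $b-1$ companions in its shard, so
$$\sum_{e\ni i}G_e=0\quad\text{for every }i.\tag{9}$$
Since $\sum_iZ_i=0$, we have $\sum_e\Phi_e=-BV$. Also $(1-p)/b=\tau$. Expanding the squares in $\Omega_m$ gives
$$\Omega_m=\frac1{Bb}\Big(BV+\sum_e(p+G_e)\Phi_e\Big)=\tau V+\frac1{Bb}\sum_eG_e\Phi_e .\tag{10}$$
This proves the formula for the mean.

By symmetry, $\mathbb E[G_eG_f]$ takes three values $c_0,c_1,c_2$, according to whether $e$ and $f$ are equal, share one position, or are disjoint. Here $c_0=p(1-p)$. Multiply (9) by $G_f$ and take expectations, once with $i\in f$ and once with $i\notin f$. We obtain
$$c_0+(B-2)c_1=0,\qquad 2c_1+(B-3)c_2=0.$$
Hence $\mathbb E[G_eG_f]=p(1-p)C_{ef}$, where $C_{ef}$ equals
$$1,\qquad-\frac1{B-2},\qquad\frac2{(B-2)(B-3)}$$
in the three cases. The matrix $C$ does not depend on $m$. Since $p(1-p)/b^2=\tau(1-\tau)/B$, the variance formula holds with
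$$W=\frac1{B^3}\sum_{e,f}C_{ef}\langle\Phi_e,\Phi_f\rangle_X.\tag{11}$$

To bound $W$, choose any divisor with $1<m<B$, so that $0<\tau<1$. A variance is nonnegative, so $W\ge0$. Moreover,
$$V-\Omega_m=\frac1B\sum_j\sum_{i\in\mathcal S_j}(Z_i-Z_{\mathcal S_j})^2\succeq0,$$
and hence $\langle\Omega_m,V-\Omega_m\rangle_X\ge0$. Taking expectations gives
$$\tau^2\|V\|_X^2+\tau(1-\tau)W\le\tau\|V\|_X^2,$$
which is $W\le\|V\|_X^2$. ∎

**Proof of Theorem 3.1.** We have $\eta^*(m)=\min_Xh_X(t)$, where $h_X=2D_X/N_X$. By (4) and (5), $N_X$ and $D_X$ have nonnegative coefficients, positive constant terms, and degrees at most two and one.

Fix a divisor $m_0$, put $t_0=m_0-1$, and let $X$ attain the minimum there. It suffices to find a function from (6) that is at least $h_X$ everywhere and equals it at $t_0$. The minimum of these functions over all $m_0$ is then $\eta^*$.

If $t_0=0$, take $2D_X(t)/N_X(0)$.

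Suppose $t_0>0$. Define the *elasticity* of a positive function $g$ at $t_0$ as $t_0g'(t_0)/g(t_0)$. It lies in $[0,1]$ for $D_X$ and in $[0,2]$ for $N_X$, hence in $[-2,1]$ for $h_X$. Choose $k\in\{0,1,2\}$ so that $t^kh_X$ has elasticity in $[0,1]$. The tangent line $\alpha+\beta t$ to $t^kh_X$ at $t_0$ then has $\alpha,\beta\ge0$. Consider
$$Q(t)=t^{-k}(\alpha+\beta t)N_X(t)-2D_X(t).$$
The first term is a nonnegative combination of integer powers of $t$, and the second is affine. Thus $Q$ is convex on $(0,\infty)$. Tangency gives $Q(t_0)=Q'(t_0)=0$, so $Q\ge0$. Therefore
$$\frac{\alpha+\beta t}{t^k}\ge h_X(t)\qquad(t>0),$$
with equality at $t_0$. At $t=0$, the inequality holds by continuity if $k=0$ and by convention otherwise. ∎

For the converse we use four properties of $\Lambda$, all consequences of Lemma 3.1.

1. It is continuous in the first and second moments of the entries of $J$ wherever $\mathbb EJ\succ0$.
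2. It is unchanged if $J$ is independently replaced by zero with a fixed probability less than one.
3. For block-diagonal $J$, it is the maximum over the blocks, because the recursion decouples.
4. If $\mathbb EJ=\mu_1I$ and $\mathbb EJ^2=\mu_2I$, it equals $\mu_2/\mu_1$. Indeed, each step multiplies $\mathbb E\|w\|^2$ by $1-2\eta\mu_1+\eta^2\mu_2$.

The next lemma removes a direction that is damped at almost every step.

**Lemma A.1.** *Let $v$ be a unit vector, $U=v^\perp$ and $c>0$. Let $J^{(p)}$ equal $c\,vv^\top$ with probability $1-p$, and otherwise be distributed as a random PSD matrix $K^{(p)}$. Suppose the $K^{(p)}$ are uniformly bounded and converge in distribution to $K$ as $p\to0$. If the compression $\widetilde K$ of $K$ to $U$ has a positive definite mean, then*
$$\Lambda(J^{(p)})\to\max\{c,\Lambda(\widetilde K)\}.$$

*Proof.* The hypotheses give $\mathbb EJ^{(p)}\succ0$ for small $p>0$. Testing with $X=vv^\top$, and with matrices supported on $U$, gives the lower bound.

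For the upper bound, fix $\lambda>\max\{c,\Lambda(\widetilde K)\}$. For $X\succeq0$ with $\|X\|_F=1$,
$$\lambda\operatorname{tr}(\mathbb E[J^{(p)}]X^2)-\mathbb E\|J^{(p)}\|_X^2\ \ge\ (1-p)c(\lambda-c)\|Xv\|^2+pF_p(X),$$
where $F_p(X)=\lambda\operatorname{tr}(\mathbb E[K^{(p)}]X^2)-\mathbb E\|K^{(p)}\|_X^2$.

The functions $F_p$ converge uniformly to a continuous function that is positive on the compact set where $Xv=0$. So there is $\delta>0$ such that $F_p(X)>0$ whenever $\|Xv\|\le\delta$ and $p$ is small. When $\|Xv\|>\delta$, the first term on the right dominates for small $p$. Hence $\Lambda(J^{(p)})\le\lambda$ for all small $p$. ∎

**Proof of Theorem 3.2.** Only finitely many $m$ are involved, so each approximation below can be made for all of them at once.

*Step 1: reduction to one function.* Increasing $\alpha$ slightly in each function defining $h$ changes $h$ only slightly. We may therefore assume that $2/h$ is a finite maximum of functions
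$$f(t)=\frac{2t^k}{\alpha+\beta t},\qquad\alpha>0,\quad k\in\{0,1,2\}.$$
It suffices to build, for each such $f$, a problem with $\Lambda(J_m)$ arbitrarily close to $f(t)$. We can then place these problems in orthogonal subspaces and let the sampler first choose one of them at random. By properties 2 and 3, the resulting $\Lambda$ is their maximum.

*Step 2: three random matrices.* Let $U=\mathbf 1^\perp\subset\mathbb R^B$, and let $u$ be uniform over a fixed orthonormal basis of $U$. Let $P_m$ be the orthogonal projection onto the vectors of $U$ that are constant on each shard. It has rank $t$, and permutation symmetry gives $\mathbb EP_m=tI/(B-1)$ on $U$. Define
$$K_0=uu^\top,\qquad K_1=P_m,\qquad K_2=t\,uu^\top .$$
Up to the common factor $1/(B-1)$, their means are $I,\,tI,\,tI$, and the means of their squares are $I,\,tI,\,t^2I$.

Let $K$ be the mixture of $\delta K_0$, $\delta K_1$ and $K_k/\delta$ with probabilities proportional to $\alpha/\delta$, $\beta/\delta$ and $2\delta^2$. By property 4,
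$$\Lambda(K)=\frac{2t^k+O(\delta)}{\alpha+\beta t+O(\delta)}\to f(t)\qquad(\delta\to0).\tag{12}$$
Fix a small $\delta$.

*Step 3: mini-batches that produce these matrices.* Work in $U\oplus\mathbb Rv$. A batch whose inputs all equal $\xi u$ has $J_m=(\xi^2+\rho\xi^4)uu^\top$. This gives any positive multiple of $K_0$.

For vectors $g_1,\dots,g_B\in U$, consider the batch with inputs $x_i=g_i/L+Lv$. Its Hessians are
$$H_i=\begin{pmatrix}g_ig_i^\top/L^2&g_i\\ g_i^\top&L^2\end{pmatrix}.$$
As $L\to\infty$, the compression of $J_m$ to $U$ converges, for every split, to
$$\frac\rho m\sum_jg_{\mathcal S_j}g_{\mathcal S_j}^\top,$$
where $g_{\mathcal S_j}$ is the shard average. Two choices give the remaining matrices:

- If $g_i=e_i-\mathbf 1/B$, with $e_i$ the standard basis of $\mathbb R^B$, the limit is $\rho P_m/B$.
- If $g_i=(\mathbf 1\{i=1\}-1/B)u$, the limit is $\rho\big(\frac1{mb^2}-\frac1{B^2}\big)uu^\top=\rho t\,uu^\top/B^2$.

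Rescaling the $g_i$ gives any positive multiples of $K_1$ and $K_2$. None of these batches depends on $m$.

Mix the batches with the probabilities of Step 2. For a large fixed $L$, property 1 shows that the compression of $J_m$ to $U$ has $\Lambda$ close to $f(t)$.

*Step 4: removal of the extra direction.* Draw from this mixture with probability $p$. Otherwise draw a batch whose inputs all equal $\xi v$, so that $J_m=c\,vv^\top$ with $c=\xi^2+\rho\xi^4$. Choose $c$ small and then $p$ small. By Lemma A.1, $\Lambda(J_m)$ is as close to $f(t)$ as desired.

Finally, property 1 lets us make all probabilities rational. Duplicating batches then turns the sampler into a fixed-batch sampler. ∎

**Proof of Corollary 3.1.** Each function in (6) is monotone. On $t>0$ it remains monotone after multiplication by $t$, since it is then still a nonnegative combination of two consecutive integer powers of $t$. A minimum of monotone functions is unimodal. This proves (a) and (b).

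Each function in (6) becomes nonincreasing when divided by $t$, and nondecreasing when multiplied by $t^2$. The same holds for their minimum, which gives (c). For sharpness, apply Theorem 3.2 to $\min\{1,t^{-2}\}$, and to $\delta+t$ with $\delta\to0$. ∎

## B Proofs of the results in Sections 4 and 5

**Proof of Theorem 4.1(a).** Let $\widehat J_m=\mathbb E[J_m\mid\mathcal S]=J_1+\rho\tau V$. In Lemma 3.1 it has the denominator $D_X(t)$ and the numerator
$$\widehat N_X(t)=\mathbb E\|J_1+\rho\tau V\|_X^2 .$$

*Step 1: its threshold is regular.* The polynomial $\widehat N_X$ has nonnegative coefficients. Repeat the proof of Theorem 3.1 with $\widehat h_X=2D_X/\widehat N_X$. The cases $t_0=0$, $k=0$ and $k=2$ give functions of the first and third forms in (7).

In the remaining case, $1/\widehat h_X$ has elasticity in $[0,1]$. It is convex on $[0,\infty)$, being the squared seminorm of an affine function divided by a positive affine function. Its tangent $\alpha+\beta t$ at $t_0$ therefore lies below it and has nonnegative coefficients. This gives a function of the second form.

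Thus $2/\Lambda(\widehat J_m)=\varphi(t)$ for a regular $\varphi$. By (4), $\eta^*(m)\le\varphi(t)$, with equality at $m=1$ and $m=B$. From now on assume $1<m<B$, so that $B\ge4$.

*Step 2: a bound on $W$.* Let $\mathcal Z$ be the space of arrays $(a_e)$ with $\sum_{e\ni i}a_e=0$ for all $i$. By (9), the matrix $C$ vanishes on $\mathcal Z^\perp$. For $a\in\mathcal Z$, the entries on pairs sharing one position with $e$ sum to $-2a_e$, and those on pairs disjoint from $e$ sum to $a_e$. Hence
$$Ca=\Big(1+\frac2{B-2}+\frac2{(B-2)(B-3)}\Big)a=\frac{B-1}{B-3}\,a\qquad(a\in\mathcal Z).\tag{13}$$

Adding one matrix to every $Z_i$ changes $\Phi_{\{i,l\}}$ by a term of the form $R_i+R_l$. By (9), this does not change $\sum_eG_e\Phi_e$. We may therefore evaluate (11) with $Y_i=H_i-\frac1n\sum_lH_l$ in place of $Z_i$. With (13), this gives
$$W\le\frac{2(B-1)}{(B-3)B^3}\sum_{\substack{i,l\in\mathcal S\\ i\ne l}}\|Y_iY_l\|_X^2.\tag{14}$$

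*Step 3: averaging over the batch.* Put $\Gamma=\frac1n\sum_iY_i^2$. Since $\|Y_iY_l\|_X^2=\operatorname{tr}(Y_iXY_i\,Y_lXY_l)$,
$$\sum_{i,l=1}^n\|Y_iY_l\|_X^2=\Big\|\sum_{i=1}^nY_iXY_i\Big\|_F^2\le n^2\lambda_1(\Gamma)\operatorname{tr}(\Gamma X^2).\tag{15}$$
For the inequality, write the sum as the block row $(Y_1,\dots,Y_n)$ times the block column with entries $XY_i$. The row has squared operator norm $n\lambda_1(\Gamma)$, and the column has squared Frobenius norm $n\operatorname{tr}(\Gamma X^2)$.

Two given examples both belong to $\mathcal S$ with probability $\frac{B(B-1)}{n(n-1)}$. From $V=\frac1{2B^2}\sum_{i,l\in\mathcal S}(Y_i-Y_l)^2$ we get
$$\mathbb EV=\frac{(B-1)n}{B(n-1)}\,\Gamma.$$
Combining (14) and (15),
$$\mathbb EW\le\frac2{B-3}\cdot\frac{(B-1)^2n}{B^2(n-1)}\,\lambda_1(\Gamma)\operatorname{tr}(\Gamma X^2)\le\frac2{B-3}\,\lambda_1(\mathbb EV)\operatorname{tr}(\mathbb E[V]X^2).$$
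Now $\rho\tau\,\mathbb EV\preceq\mathbb E\widehat J_m$, and $\lambda_1(\mathbb E\widehat J_m)\le\Lambda(\widehat J_m)$ by Lemma 3.1. Also $(1-\tau)/\tau=(B-m)/t$ and $B-m\le2(B-3)$. Therefore
$$\rho^2\tau(1-\tau)\,\mathbb EW\le\frac{2(B-m)}{(B-3)t}\,\Lambda(\widehat J_m)D_X(t)\le\frac4t\,\Lambda(\widehat J_m)D_X(t).$$
Insert this in (4), divide by $D_X(t)$ and maximize over $X$. The result is $\Lambda(J_m)\le(1+4/t)\Lambda(\widehat J_m)$. ∎

**Proof of Theorem 4.1(b).** The function $2/\varphi(m)$ is a maximum of $q$ functions $f_1,\dots,f_q$. Each is either $2(\alpha+\beta m)$ or $2m^k/(\alpha+\beta m)$ with $k\in\{0,2\}$.

We first approximate each $f_r$ by $\mathbb E\kappa_r^2/\mathbb E\kappa_r$, where $\kappa_r$ is a scalar random variable with finitely many values of the form $a+cm$.

- In the first case, take the single value $2(\alpha+\beta m)$.
- In the second, take the values $\delta$, $\delta m$ and $m^{k/2}/\delta$ with probabilities proportional to $\alpha/\delta$, $\beta/\delta$ and $2\delta^2$, as in (12).

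After a small perturbation, all coefficients $a,c$ are positive and all probabilities are rational. Suppose $\rho\le c/a^2$ for each of the finitely many values.

Let $u_1,\dots,u_q,v$ be an orthonormal basis of $\mathbb R^{q+1}$. For each value $a+cm$ of $\kappa_r$, create an input $x=\xi u_r+\zeta v$ with
$$\xi^2=Ba,\qquad \rho\,\xi^2(\xi^2+\zeta^2)=B^2c.$$
The condition on $\rho$ makes this possible. Repeat each input a number of times proportional to its probability, and call these examples *rare*. Then add $N$ background examples with input $\xi_0v$.

Consider a batch with exactly one rare example $x=\xi u_r+\zeta v$. The background Hessians annihilate $U=v^\perp$. The compression of $J_m$ to $U$ is therefore
$$\frac1m\Big(\frac{\xi^2}b+\frac{\rho\,\xi^2(\xi^2+\zeta^2)}{b^2}\Big)u_ru_r^\top=(a+cm)\,u_ru_r^\top .$$
As $N\to\infty$, a uniform batch contains no rare example with probability tending to one. Conditional on containing some, it contains exactly one with probability tending to one, and that example is uniform among the rare ones. Lemma A.1 and properties 2 and 3 give
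$$\Lambda(J_m)\to\max\Big\{\xi_0^2+\rho\xi_0^4,\ \max_r\frac{\mathbb E\kappa_r^2}{\mathbb E\kappa_r}\Big\}.$$
Choosing $\xi_0>0$ small and then $N$ large completes the proof. ∎

**Proof of Corollary 4.1.** For (a), apply Theorem 4.1(b) to
$$\varphi(s)=\min\Big\{\frac s{m_1-1/2},\ \frac{m_2+1/2}s\Big\}.$$
At a positive integer $m$, this exceeds one if $m_1\le m\le m_2$ and is less than one otherwise. Take $\eta=1$ and $\varepsilon$ small.

For (b), let $\psi(m)=1/\varphi(m-1)$ be the convex function from Theorem 4.1(a), and put $y=1/\eta^*(m')$. Then $\psi(m')\ge y/3$ and $\psi(m)\le y/6$. Beyond $m'$, the slope of $\psi$ is thus at least $y/(6m')$. It follows that
$$\frac1{\eta^*(m'')}\ge\psi(m'')\ge\frac y3+\frac{y(m''-m')}{6m'}\ge\frac{y\,m''}{6m'}.\qquad∎$$

**Proof of (8).** Here $Z_i=\pm1$, and we may take $X=1$. The array $\Phi_e+2/(B-1)$ belongs to $\mathcal Z$, while constant arrays belong to $\mathcal Z^\perp$. Its squared norm is
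$$\binom B2\Big(4-\frac4{(B-1)^2}\Big)=\frac{2B^2(B-2)}{B-1}.$$
Equations (11) and (13) give $W=\frac{2(B-2)}{B(B-3)}$. Finally, $\Lambda(J_m)=\mathbb EJ_m^2/\mathbb EJ_m$, where $J_m$ has mean $2+\tau$ and variance $\tau(1-\tau)W$. ∎

**Proof of Proposition 5.1.** (a) The linearized update is $J=J_1+\rho\Omega$, with $\Omega=\sum_j(b_j/B)Z_{\mathcal S_j}^2$. As before, $0\preceq\Omega\preceq V$. Each shard is a uniform subset of its size, so
$$\mathbb E[\Omega\mid\mathcal S]=\sum_j\frac{b_j}B\cdot\frac{B-b_j}{b_j(B-1)}\,V=\tau V.$$
Using $\|\Omega\|_X^2\le\langle\Omega,V\rangle_X$ and $J_B=J_1+\rho V$, we obtain
$$\mathbb E\|J\|_X^2\le(1-\tau)\,\mathbb E\|J_1\|_X^2+\tau\,\mathbb E\|J_B\|_X^2,\qquad \mathbb EJ=(1-\tau)\,\mathbb EJ_1+\tau\,\mathbb EJ_B.$$
Hence $\Lambda(J)\le\max\{\Lambda(J_1),\Lambda(J_B)\}$.

(b) Assume $m\ge2$. Let the radii have mean $\rho$ and variance $\sigma^2=\frac1m\sum_j(\rho_j-\rho)^2$. With $A_j=H_{\mathcal S_j}^2$, the linearized update is
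$$J=J_m+\frac1m\sum_j(\rho_j-\rho)A_j.$$
Given the unordered split, the last term has mean zero. The $A_j$ are exchangeable, so
$$\mathbb EJ=\mathbb EJ_m,\qquad \mathbb E\|J\|_X^2=\mathbb E\|J_m\|_X^2+\frac{\sigma^2}{2m}\,\mathbb E\|A_1-A_2\|_X^2 .$$
The claim follows from Lemma 3.1. ∎
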